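# Voltage Control of the Boost Converter: Chaos in the Averaged Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the averaged Boost converter, with a resistive load and a linear voltage-fed PI, can be *chaotic*. We prove that it can, with positive current and voltage and with the duty cycle strictly between 0 and 1. Both PI results use a negative integral gain, the only sign that can stabilize the equilibrium of minimal current.

First, fix $N\ge2$. If the load is light enough and the inductor resistance is small enough (possibly zero), an open set of gains produces a *horseshoe* near that equilibrium. The voltage dips in bursts, and every sequence of burst lengths between 1 and $N$ occurs. We do not claim that this set is attracting.

Second, for every positive inductor resistance there are gains, and a load close to the largest assignable one, that produce a *strange attractor*. The same gains make the equilibrium locally stable for all loads below an explicit bound.

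Finally, a known static passivity-based law, fed through a first-order filter, yields the *Lorenz system* in the limit of large gain. For certain circuit and filter parameters this gives a Lorenz attractor, on which the voltage and the duty cycle change sign.

## 1 Introduction

The Boost converter is the basic circuit for raising a DC voltage. Its controllers are usually designed on the averaged model, a bilinear system of second order. The output voltage is non-minimum phase, so a loop closed on this signal alone must be tuned with care [1].

Fang, Ortega and Griñó [8] recently compared two ways of closing this loop. For the linear PI with positive gains, they showed that the equilibrium of minimal current is unstable. A second equilibrium of large current, present when the inductor has resistance, can be made stable. They regard this behavior as very complicated, and contrast it with that of static *passivity-based controllers* (PBC), such as the one in [14]; see [5] for later developments. Their theorems on the PI concern equilibria, which leaves a natural question: *how complicated can the loop be? Can it be chaotic?*

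Chaos in power converters is well documented [7], and a horseshoe was established in [6] for the current-mode Boost converter. In those works chaos comes from the switching, which averaging removes. Averaged models have served to locate local bifurcations, with the subsequent behavior explored by simulation and experiment; see [17] for the Ćuk converter. We know of no proof of chaos for the averaged Boost converter under a linear PI, where the only nonlinearity is the product of duty cycle and state.

We give two such proofs, both for a negative integral gain and with physically admissible signals.

The main one concerns small losses and light loads. It constructs a horseshoe by hand, using an explicit polynomial that is conserved up to third order in a small parameter. The idea of counting pulses through energy increments comes from multi-pulse Melnikov theory [4], and chaotic spike counts are known in neuron models [16]. The topological step follows [11, 13].

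The second proof concerns lossy converters near maximum power. It locates a triple zero eigenvalue and applies a theorem of Ibáñez and Rodríguez [10] to obtain strange attractors.

We also show that one of the PBCs in [8], with a sensor filter and a large gain, is a perturbation of the Lorenz system. The resulting chaos lies outside the admissible region.

Section 2 presents the model and the auxiliary results. Section 3 treats the PI and Section 4 the PBC. Section 5 lists what remains open, and Appendix A contains one calculation.

## 2 Closed-loop Model and Some Properties

### 2.1 The PI loop as a third-order equation

We use the scaled model of [8],

$$\dot x_1=1-d_1x_1-ux_2,\qquad \dot x_2=-d_2x_2+ux_1. \tag{1}$$

Here $x_1$ is the inductor current, $x_2$ the output voltage and $u$ the duty cycle, and time is denoted by $\tau$. The constants $d_1=R\sqrt{C/L}\ge0$ and $d_2=G\sqrt{L/C}>0$ represent the inductor resistance and the load. Given a reference $y_\star>1$, the PI is

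$$\dot x_c=y_\star-x_2,\qquad u=u_0+K_Ix_c+K_P(y_\star-x_2), \tag{2}$$

with $K_I\ne0$. A set of states is *admissible* if $x_1>0$, $x_2>0$ and $0<u<1$ on it.

Introduce the parameters

$$D_1=y_\star d_1,\quad D_2=y_\star d_2,\quad g_P=-y_\star^2K_P,\quad g_I=-y_\star^3K_I$$

and the variables

$$\tilde y=\frac{x_2}{y_\star}-1,\qquad z=y_\star(u_0+K_Ix_c),\qquad U=y_\star u=z+g_P\tilde y.$$

A prime denotes differentiation with respect to $s=\tau/y_\star$.

**Fact 1.** *Where $U\neq0$, the loop (1), (2) is equivalent to*

$$z'=g_I\tilde y,\qquad \tilde y''=\Phi(z,\tilde y,\tilde y'), \tag{3}$$

*with*

$$\Phi=U-(U^2+D_1D_2)(1+\tilde y)-(D_1+D_2)\tilde y'+\frac{[\tilde y'+D_2(1+\tilde y)]\,[g_I\tilde y+g_P\tilde y']}{U}.$$

*The current is recovered from*

$$x_1=y_\star\,\frac{\tilde y'+D_2(1+\tilde y)}{U}. \tag{4}$$

Indeed, (4) is the second equation of (1). Differentiating it and using the first equation gives (3). Note that $u_0$ has disappeared.

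### 2.2 Equilibria and the sign of the integral gain

The equilibria of (3) satisfy $\tilde y=0$ and $z^2+D_1D_2=z$. Under the assignability condition of [8],

$$4d_1d_2y_\star^2<1, \tag{5}$$

the *minimal-current equilibrium* is given by

$$\bar z=\tfrac12\Big(1+\sqrt{1-4D_1D_2}\Big)\in(\tfrac12,1].$$

The number $\bar z$ is also the efficiency of the converter at this point.

At $\tilde y=\tilde y'=0$ we have

$$
\begin{aligned}
\Phi&=z-z^2-D_1D_2,\\
\partial_{\tilde y}\Phi&=g_P(1-2z)-z^2-D_1D_2+g_ID_2/z,\\
\partial_{\tilde y'}\Phi&=g_PD_2/z-D_1-D_2 .
\end{aligned} \tag{6}
$$

Hence the characteristic polynomial at $\bar z$ is $\lambda^3+a_2\lambda^2+a_1\lambda+a_0$, where

$$a_2=D_1+D_2-\frac{g_PD_2}{\bar z},\qquad a_1=\bar z+g_P(2\bar z-1)-\frac{g_ID_2}{\bar z},\qquad a_0=g_I(2\bar z-1). \tag{7}$$

**Remark 1.** The instability results of [8] assume $K_I>0$, which gives $a_0<0$. A PI that stabilizes the minimal-current equilibrium must have $K_I<0$. This is the sign studied here.

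### 2.3 Power balance

**Fact 2.** *If (5) fails, the loop has no nonconstant periodic solution.*

In that case $d_1>0$, and

$$\frac{d}{d\tau}\Big[\frac{x_1^2+x_2^2}{2}-2d_2y_\star x_c\Big]=\frac1{4d_1}-d_2y_\star^2-d_1\Big(x_1-\frac1{2d_1}\Big)^2-d_2(x_2-y_\star)^2\le0 .$$

Along a periodic solution the right-hand side must vanish, so $x_1$, $x_2$ and $x_c$ are constant.

### 2.4 A reduced model and its pulses

Fix an integer $N\ge2$ and put

$$\theta=3N+3,\qquad \Theta=3N+10,\qquad \Lambda=4\Theta .$$

In Section 3.1 we rescale (3) to

$$\dot e=v,\qquad \dot v=e+e^2-\zeta-5(1-c)\varepsilon v+f(e,v,\zeta),\qquad \dot\zeta=\varepsilon e. \tag{8}$$

Here the dot refers to a new time $t$, the parameter $\varepsilon>0$ is small, and $c=3\theta\varepsilon$. The function $f$ is smooth and satisfies

$$|f|<\varepsilon^3\quad\text{on the cube } |e|,|v|,|\zeta|\le2. \tag{9}$$

In all statements about (8), the symbols $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$. They are uniform in the initial condition and in $f$, and may depend on $N$.

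The limit equation $\ddot e=e+e^2$ has the homoclinic loop

$$e_0(t)=-\tfrac32\operatorname{sech}^2(t/2),\qquad \dot e_0^2=e_0^2+\tfrac23e_0^3,\qquad \int_{-\infty}^{\infty}e_0^2\,dt=6 .$$

We call one trip around this loop a *pulse*.

We use the coordinates

$$p=e-\zeta+v,\qquad q=e-\zeta-v,\qquad h=\zeta/\varepsilon-v-\theta,$$

and write $\mu=\max\{|p|,|q|,\varepsilon\}$. In the region

$$\mathcal Q=\{|e|\le2,\ |v|\le2,\ |h|\le\Theta\}$$

we have $\zeta=O(\varepsilon)$ and $e,v=O(\mu)$. Direct differentiation therefore gives

$$\dot p=p+O(\mu^2),\qquad \dot q=-q+O(\mu^2). \tag{10}$$

Moreover $\dot h=\zeta-e^2+5(1-c)\varepsilon v-f$, which we use in two forms:

$$\dot h=\varepsilon(h+\theta)+O(\mu^2),\qquad \dot h=-e^2+O(\varepsilon). \tag{11}$$

The key property of (8) is that it nearly has a first integral.

**Lemma 1.** *There is a polynomial $J(e,v,\zeta)$ with the following properties in $\mathcal Q$.*

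**F1** $J=pq+3\varepsilon^2h^2+O(\mu^3)$.

**F2** $J=e^2+\tfrac23e^3-v^2+O(\varepsilon)$.

**F3** $\dot J=-6(1-c)\varepsilon J+O(\varepsilon^3)$.

The polynomial is given and checked in Appendix A. By **F3**, if $J=O(\varepsilon^2)$ initially, then $J$ changes by only $o(\varepsilon^2)$ during a time $O(\ln(1/\varepsilon))$ spent in $\mathcal Q$.

Let $\mathcal B=\{|p|\le\Lambda\varepsilon,\ |q|\le\Lambda\varepsilon\}$.

**Lemma 2.** *Let $\varepsilon$ be small, and consider a solution of (8) that starts with*

$$p=-\Lambda\varepsilon,\qquad |q|\le\Lambda\varepsilon,\qquad |h|\le3N+2,\qquad |J|\le3(3N+2)^2\varepsilon^2 .$$

*It leaves $\mathcal B$ at once. It first returns after a time $O(\ln(1/\varepsilon))$, transversally through the face $q=-\Lambda\varepsilon$ and with $|p|\le\Lambda\varepsilon/2$. During this interval:*

- *the solution stays in $\mathcal Q$;*
- *$e$ falls below $-1$ exactly once;*
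- *$h$ changes by $-6+o(1)$, and $J$ changes by $o(\varepsilon^2)$.*

*Proof.* We argue for as long as the solution is in $\mathcal Q$ and $t\le5\ln(1/\varepsilon)$, and check at the end that neither limit is reached.

On this interval $|J|\le3\Theta^2\varepsilon^2$, so **F1** gives $|pq|\le\frac38\Lambda^2\varepsilon^2+O(\mu^3)$. Together with (10), this shows that, for every sufficiently small fixed $b>0$,

$$\min\{|p|,|q|\}\le\frac\mu2,\qquad|\dot p-p|\le\frac\mu2,\qquad|\dot q+q|\le\frac\mu2\qquad\text{whenever }\Lambda\varepsilon\le\mu\le b. \tag{12}$$

In this range of $\mu$, the larger of $|p|$ and $|q|$ therefore remains the larger.

**Departure.** Initially $\mu=-p$, so $\dot\mu\ge\mu/2$. The solution reaches $p=-b$, with $|q|\le b/2$, in time at most $2\ln(1/\varepsilon)$. During this stage $\int\mu^2dt\le b^2$.

**Loop.** At that moment $e,v<0$. By **F2**, the point $(e,v)$ is $o(1)$-close to the point where the homoclinic loop leaves the square $|e\pm v|\le b$. The loop re-enters this square transversally through the side $e-v=-b$, after a time that depends only on $b$. In between, it crosses $e=-1$ twice with nonzero speed.

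The first two equations of (8) differ from the limit equation by $O(\varepsilon)$. By Gronwall's inequality, the solution follows this arc up to $o(1)$ and reaches $q=-b$ with $|p|<b$. During this stage $\int e^2dt=6+O(b^2)+o(1)$.

**Arrival.** Now $\mu=-q$, and (12) gives $\dot\mu\le-\mu/2$. The solution reaches $q=-\Lambda\varepsilon$, with $|p|\le\Lambda\varepsilon/2$, in time at most $2\ln(1/\varepsilon)$. Again $\int\mu^2dt\le b^2$.

For small $\varepsilon$ the total time is less than $5\ln(1/\varepsilon)$. By the second form of (11), $h$ stays in $[h(0)-7,\,h(0)+1]$, so the solution stays in the interior of $\mathcal Q$. Since $e=O(b)$ during departure and arrival, it falls below $-1$ only once.

The total change of $h$ is $-6+O(b^2)+o(1)$. This change does not depend on $b$, which can be taken arbitrarily small, so it equals $-6+o(1)$. The claim on $J$ follows from **F3**. ∎

## 3 Main Results on Chaos for Voltage-fed PI Control

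### 3.1 PI control with $d_1=0$ or small: a horseshoe

**Proposition 1.** *Fix $y_\star>1$, an integer $N\ge2$ and $0<\delta<1-1/y_\star$. There is $d_\star>0$ such that, whenever*

$$0<d_2\le d_\star,\qquad 0\le d_1\le\sqrt{d_2},$$

*condition (5) holds and there is a nonempty open set of gains, with $K_P>0$ and $K_I<0$, for which the loop (1), (2) has a compact invariant set $\Omega$ with the following properties.*

**C1** *On $\Omega$, the relative deviations of $x_1$, $x_2$ and $u$ from their values at the minimal-current equilibrium are less than $\delta$. In particular, $\Omega$ is admissible.*

**C2** *There are a surface $\mathcal R$ and a level $y_-<y_\star$ such that every solution in $\Omega$ crosses $\mathcal R$ at times $\tau_j$, $j\in\mathbb Z$, whose gaps are bounded above and away from zero. The number $n_j$ of times that $x_2$ falls below $y_-$ in $(\tau_j,\tau_{j+1})$ belongs to $\{1,\dots,N\}$.*

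**C3** *Every sequence $(n_j)\in\{1,\dots,N\}^{\mathbb Z}$ is realized by a solution in $\Omega$, and every periodic sequence by a periodic solution. The return map on $\Omega\cap\mathcal R$ is semiconjugate to the full shift on $N$ symbols, so its topological entropy is at least $\ln N$.*

*Proof.* We first construct $\Omega$ for (8), with $\varepsilon$ small and any $f$ satisfying (9). We then reduce the converter to (8).

**Rest between bursts.** In $\mathcal B\cap\mathcal Q$, equations (10) and (11) read

$$\dot p=p+O(\varepsilon^2),\qquad\dot q=-q+O(\varepsilon^2),\qquad\dot h=\varepsilon(h+\theta)+O(\varepsilon^2). \tag{13}$$

Define a slab, two of its faces and a cross-section by

$$\mathcal T=\{|p|\le\varepsilon^{3/2},\ |q|\le\Lambda\varepsilon,\ |h|\le3N+2\},$$

$$\mathcal F_\pm=\mathcal T\cap\{p=\pm\varepsilon^{3/2}\},\qquad\mathcal R=\mathcal T\cap\{h=0\}.$$

By (13), the vector field points strictly outward on $\mathcal F_\pm$ and strictly inward on $|q|=\Lambda\varepsilon$. Also $\dot h\ge\varepsilon/2$ in $\mathcal T$, because $h+\theta\ge1$.

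For $\ell\in\{0,3N+2\}$, let $X_\ell$ send a point of $\mathcal T\cap\{h\le\ell\}$ to the first point of its forward orbit in $\mathcal F_-\cup\mathcal F_+\cup\{h=\ell\}$. This point exists because $\dot h\ge\varepsilon/2$. The map $X_\ell$ is continuous because orbits leave transversally through these three faces and cannot leave through the others.

Call a path in $\mathcal T$ a *crossing* if it joins $\mathcal F_-$ and $\mathcal F_+$, and orient it from $\mathcal F_-$. The image under $X_\ell$ of a crossing in $\{h\le\ell\}$ has the same endpoints. It satisfies $h=\ell$ wherever $|p|<\varepsilon^{3/2}$. Consequently:

(a) the image contains a crossing that lies in $\{h=\ell\}$;

(b) the image begins with a subpath in $\mathcal F_-$ along which $h$ goes from its initial value to $\ell$.

**A burst of $n$ pulses.** Let $1\le n\le N$, and consider a solution starting in

$$\mathcal A_n=\mathcal F_-\cap\{|h-3n|\le1\},$$

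with $h=h_0$. By **F1**, $J=3\varepsilon^2h_0^2+o(\varepsilon^2)$.

By (13), a solution in $\mathcal B$ with $p\le-\varepsilon^{3/2}$ and $|h|\le 3N+2$ satisfies $\dot p\le p/2$. It therefore leaves $\mathcal B$ transversally through $p=-\Lambda\varepsilon$, within a time $O(\ln(1/\varepsilon))$. Meanwhile $h$ changes by $o(1)$ and $J$ by $o(\varepsilon^2)$.

We apply this observation and Lemma 2 alternately. At the end of the $j$th pulse, $q=-\Lambda\varepsilon$ and $h=h_0-6j+o(1)$. Since $J$ has changed by $o(\varepsilon^2)$, **F1** gives

$$pq=3\varepsilon^2\big[h_0^2-(h_0-6j)^2\big]+o(\varepsilon^2).$$

Hence

$$p=-\frac{36j}{\Lambda}(h_0-3j)\,\varepsilon+o(\varepsilon). \tag{14}$$

For $j<n$ we have $h_0-3j\ge2$, so $p<-\varepsilon^{3/2}$. The bounds on $h$ and $J$ required by Lemma 2 still hold, and another pulse follows.

The solution thus completes $n$ pulses. Let $B_n$ send its initial point to its position at the end of the $n$th one. By transversality, $B_n$ is continuous on $\mathcal A_n$. Its image lies in

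$$\{q=-\Lambda\varepsilon,\ -3N-2\le h\le-1\}.$$

By (14) with $j=n$,

$$p\circ B_n>\varepsilon^{3/2}\ \text{ if }h_0=3n-1,\qquad p\circ B_n<-\varepsilon^{3/2}\ \text{ if }h_0=3n+1. \tag{15}$$

**The horseshoe.** Let $\mathcal K_n$ be the set of $\chi\in\mathcal R$ such that

$$X_{3N+2}(\chi)\in\mathcal A_n,\qquad B_nX_{3N+2}(\chi)\in\mathcal T,\qquad\psi(\chi):=X_0B_nX_{3N+2}(\chi)\in\mathcal R .$$

The sets $\mathcal K_1,\dots,\mathcal K_N$ are compact and pairwise disjoint. On each of them, $\psi$ and the corresponding flight time are continuous.

The map $\psi$ is the first return to $\mathcal R$. Indeed, $h>0$ before the burst, the solution is outside $\mathcal T$ during the burst, and $h<0$ after it. On the way from $\chi\in\mathcal K_n$ to $\psi(\chi)$, the variable $e$ falls below $-1$ exactly $n$ times.

Take any crossing in $\mathcal R$ and any $n$. By (b), it has a subpath that $X_{3N+2}$ maps into $\mathcal A_n$, joining $h=3n-1$ to $h=3n+1$. By (15), a further subpath is carried by $B_n$ to a crossing in $\mathcal T\cap\{h\le0\}$. By (a), a further subpath is carried by $X_0$ to a crossing in $\mathcal R$. We have proved:

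(S) *For each $n$, every crossing in $\mathcal R$ has a subpath in $\mathcal K_n$ whose image under $\psi$ is a crossing in $\mathcal R$.*

Iterating (S), every finite word in $\{1,\dots,N\}$ is the itinerary of some point. By compactness, so is every two-sided sequence. The points having a full $\psi$-orbit in $\bigcup_n\mathcal K_n$ form a compact set, on which the itinerary map is continuous and onto the full shift. Let $\Omega\subset\mathcal Q$ be the union of the trajectories through this set.

For periodic sequences we use the fixed point theorem of [13]. It concerns a continuous planar map defined on a compact subset $\mathcal K$ of a rectangle. If every path in the rectangle joining two given opposite sides has a subpath in $\mathcal K$ whose image is again such a path, then the map has a fixed point in $\mathcal K$. By (S), this applies to $\psi^m$ on the set of points with a prescribed itinerary of length $m$.

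**Reduction of the converter.** Fix $\varepsilon$ small enough for all of the above, with $c<1$. Put

$$\eta=\frac{D_1+2D_2}{5(1-c)\varepsilon},\qquad g_P=-\frac{\bar z+\eta^2}{2\bar z-1},\qquad g_I=\varepsilon\eta^3. \tag{16}$$

From now on, $O(\cdot)$ refers to $d_2\to0$ with $\varepsilon$ and $y_\star$ fixed. We have $\eta=O(\sqrt{d_2})$ and $D_1,D_2=O(\eta)$. Thus (5) holds for small $d_\star$, and

$$\bar z=1+O(\eta^2),\qquad g_P=-1+O(\eta^2).$$

In particular, $K_P>0$ and $K_I<0$.

Rescale (3) by

$$t=\eta s,\qquad\tilde y=\eta^2e,\qquad\tilde y'=\eta^3v,\qquad z=\bar z+\frac{g_I\eta}{\varepsilon}\,\zeta . \tag{17}$$

Then $\dot e=v$, $\dot\zeta=\varepsilon e$ and $\dot v=\eta^{-4}\Phi$.

Write $\omega=U-\bar z=g_P\eta^2e+\eta^4\zeta$. Since $\bar z^2+D_1D_2=\bar z$, the first two terms of $\Phi$ equal

$$-(2\bar z-1)\omega-\omega^2-(\bar z+2\bar z\omega+\omega^2)\eta^2e=\eta^4(e+e^2-\zeta)+O(\eta^6).$$

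The last two terms equal

$$-(D_1+2D_2)\eta^3v+O(\eta^6)=-5(1-c)\varepsilon\eta^4v+O(\eta^6).$$

Both estimates are uniform on the cube in (9), where $U=1+O(\eta^2)\neq0$. We obtain (8) with $f=O(\eta^2)$, so (9) holds for small $d_\star$.

With $\eta$ fixed, the change of variables (17) gives a system of the form (8) for nearby gains too, and $f$ depends continuously on $(g_P,g_I)$. So (9) holds on an open set of gains. This proves **C2** and **C3**, with $y_-=y_\star(1-\eta^2)$.

Finally, on the cube the relative deviations of $x_2$ and $u$ are $O(\eta^2)$. By (4), that of $x_1$ is $O(\eta^2+\eta^3/D_2)=O(\sqrt{d_2})$. Reducing $d_\star$ gives **C1**. ∎

**Remark 2.** The gains (16) satisfy $K_P\approx1/y_\star^2$, with $K_I$ small and negative. They give $a_1<0$ in (7), so the equilibrium is unstable. We do not claim that $\Omega$ is attracting.

**Remark 3.** With $f=0$ and $\zeta=\varepsilon\xi$, system (8) becomes

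$$\dddot\xi+5(1-c)\varepsilon\ddot\xi-\dot\xi+\varepsilon\xi=\dot\xi^2 .$$

Without the linear term in $\dot\xi$, and up to scaling, this has the form of Sprott's simplest dissipative chaotic flow, whose attractor was found numerically [15]. Our proof uses that linear term and does not cover his equation.

### 3.2 PI control with $d_1>0$: strange attractors

By a *strange attractor* we mean the suspension of a Hénon-like attractor in the sense of [12]. It is a compact invariant set that contains a saddle periodic orbit and a dense orbit with a positive Lyapunov exponent, and whose basin has nonempty interior. We use the following known result.

**Fact 3** ([10]; see also [3, Theorem A] and the discussion there). *Consider a smooth family*

$$w'''=\lambda_1+\lambda_2w'+\lambda_3w''+w^2+\Psi(w,w',w'',\lambda),\qquad\lambda\in\mathbb R^3. \tag{18}$$

*Assume that $\Psi(w,0,0,\lambda)=0$, that $\Psi=O(|(w,w',w'')|^2)$, and that $\partial_w\partial_{w'}\Psi\ne0$ at the origin for $\lambda=0$. Then, in any neighborhood of the origin, (18) has Shilnikov homoclinic orbits for some arbitrarily small $\lambda$, and strange attractors for some arbitrarily small $\lambda$.*

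**Proposition 2.** *Fix $d_1>0$ and $y_\star>1$, and put*

$$d_2^0=\frac1{4d_1y_\star^2},\qquad K_P^0=-\frac1{2y_\star^2}-2d_1^2,\qquad K_I^0=-\frac{d_1}{y_\star^2}.$$

*Arbitrarily close to $(d_2^0,K_P^0,K_I^0)$ there are values $(d_2,K_P,K_I)$ with the following properties.*

**S1** *Condition (5) holds, and the loop (1), (2) has an admissible strange attractor.*

**S2** *If the gains are kept and $d_2$ is replaced by any load $\hat d_2$ with*

$$0<\hat d_2\le(1-16d_1^4y_\star^4)\,d_2^0,$$

*then the minimal-current equilibrium is locally exponentially stable.*

*Proof.* Put $w=g_I(\frac12-z)$. By (3),

$$w'=-g_I^2\tilde y,\qquad w''=-g_I^2\tilde y',\qquad w'''=-g_I^2\Phi .$$

By (6), this equation has the form (18), with

$$\lambda_1=g_I^2\big(D_1D_2-\tfrac14\big),\qquad\lambda_2=2g_ID_2-\tfrac14-D_1D_2,\qquad\lambda_3=2g_PD_2-D_1-D_2 .$$

The remainder $\Psi$ vanishes when $w'=w''=0$ and has no linear part.

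The vector $\lambda$ vanishes at

$$D_2=\frac1{4D_1},\qquad g_I=D_1,\qquad g_P=\frac12+2D_1^2, \tag{19}$$

which is the point $(d_2^0,K_P^0,K_I^0)$. There, the Jacobian of $\lambda$ with respect to $(D_2,g_I,g_P)$ is triangular, with diagonal $(D_1^3,2D_2,2D_2)$. So $\lambda$ is a local coordinate on the space of loads and gains. Differentiating the second line of (6) with respect to $z$ gives, at (19),

$$\partial_w\partial_{w'}\Psi=\frac{2g_P+1+4g_ID_2}{g_I}=\frac{2(1+g_P)}{D_1}\ne0 .$$

Fact 3 now provides strange attractors arbitrarily close to the state with $x_1=1/(2d_1)$, $x_2=y_\star$ and $u=1/(2y_\star)$. They are therefore admissible. They contain periodic orbits, so (5) holds by Fact 2. This proves **S1**.

For **S2** we may assume $D_1<\frac12$, since otherwise the range of loads is empty. Take first the gains in (19). The stated range of loads, together with $\hat d_2=0$, corresponds exactly to $g_P\le\bar z\le1$. Evaluating (7) at such a load, and using $D_1D_2=\bar z(1-\bar z)$, we get

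$$a_2\ge D_1,\qquad a_1=(1+g_P)(2\bar z-1),\qquad a_0=D_1(2\bar z-1).$$

Thus $a_2>0$ and $a_1a_2>a_0>0$, which are the Routh–Hurwitz conditions. They hold strictly on a compact interval of loads, so they persist for all nearby gains. ∎

**Remark 4.** For $d_1y_\star=0.1$, the PI of Proposition 2 passes the linear stability test at every load up to $99.84\%$ of the limit $d_2^0$. Yet it has a strange attractor at some larger load that is still assignable. The efficiency at that load is close to $50\%$, whereas in Proposition 1 it is close to $100\%$.

**Remark 5.** On the invariant sets of both propositions, $u$ stays away from 0 and 1. A saturation or anti-windup scheme that acts only at these limits does not remove them.

## 4 Filtered Voltage Feedback Passivity-based Control

Under a smooth static voltage law the loop is planar, so it cannot be chaotic. This argument is lost when the voltage is measured through a filter. Consider the law recalled in [8, Proposition 4], where it is stated for $d_1=0$ and any gain $k>3$. We feed it with a filtered voltage:

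$$T\dot x_f=x_2-x_f,\qquad u=\frac{k\,x_f}{x_f^2+(k-1)y_\star^2},\qquad T>0. \tag{20}$$

By $k=\infty$ we mean the limit law $u=x_f/y_\star^2$.

**Proposition 3.** *Consider (1), with $d_1>0$, in closed loop with (20).*

**P1** *For $k=\infty$, an affine change of variables and a time scaling turn the loop into the Lorenz system*

$$\dot X=\sigma(Y-X),\qquad\dot Y=X(\rho-Z)-Y,\qquad\dot Z=XY-\beta Z,$$

*with*

$$\sigma=\frac1{Td_2},\qquad\rho=\frac1{d_1d_2y_\star^2},\qquad\beta=\frac{d_1}{d_2}.$$

**P2** *If $Td_2=\frac1{10}$, $d_1d_2y_\star^2=\frac1{28}$ and $d_1=\frac83d_2$, then the loop has a Lorenz attractor for every sufficiently large finite $k$.*

*Proof.* Use the time $d_2\tau$ and substitute

$$(X,\ Y,\ \rho-Z)=\frac{1}{d_2y_\star^2}\,(x_f,\ x_2,\ x_1).$$

This gives **P1**.

For $(\sigma,\rho,\beta)=(10,28,\frac83)$, Tucker's computer-assisted theorem [18] states that the Lorenz system has a robust strange attractor. It persists under $C^2$-small perturbations of the vector field on a trapping neighborhood; see also [2]. As $k\to\infty$, the law in (20) converges to $x_f/y_\star^2$ with all derivatives on compact sets. This proves **P2**. ∎

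**Remark 6.** The load in **P2** is one seventh of the limit set by (5). The attractor is *not* admissible, because $u$ and $x_2$ change sign on it. It belongs to the model with $u\in\mathbb R$ used in [8], and a physical realization would need a full bridge. An analogous reduction to the Lorenz system is known for brushless motors [9].

## 5 Concluding Remarks and Future Research

The bilinear terms of the averaged Boost converter and a linear PI are enough to produce chaos with admissible signals. We have proved this for $K_I<0$ in two regimes: horseshoes for small losses and light loads, and strange attractors for lossy converters near maximum power.

Several questions are left open. We have not estimated $d_\star$ or the size of the set of gains in Proposition 1, and we have not shown that chaotic attractors exist in that regime. Our results do not cover intermediate loads or $K_I>0$. For design purposes, the main remaining question is whether an admissible chaotic attractor can coexist, at the same load, with a stable minimal-current equilibrium.

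## Appendix A: Computation of the Polynomial $J$

Define

$$
\begin{aligned}
W&=\tfrac12v^2-\tfrac12e^2-\tfrac13e^3+\zeta e,\\
I&=W+2(1-c)\varepsilon ev+c(\zeta-\varepsilon v)-2\zeta^2-\varepsilon^2e^2,\\
J&=3\theta^2\varepsilon^2-2I .
\end{aligned}
$$

In $\mathcal Q$ we have $\zeta,c=O(\varepsilon)$, which gives **F2**.

Since $-2W=pq-\zeta^2+\frac23e^3$, $c=3\theta\varepsilon$ and $e,v,\varepsilon=O(\mu)$, we get

$$J=pq+3(\zeta-\theta\varepsilon)^2+O(\mu^3).$$

Now $\zeta-\theta\varepsilon=\varepsilon(h+v)$, and **F1** follows.

For **F3**, use $2e^3=3v^2-3e^2+6\zeta e-6W$ to obtain

$$\frac{d}{dt}(2ev)=5v^2-e^2+4\zeta e-6W-10(1-c)\varepsilon ev+2ef .$$

Writing $\simeq$ for equality up to $O(\varepsilon^3)$, we have

$$
\begin{aligned}
\dot W&\simeq\varepsilon e^2-5(1-c)\varepsilon v^2,\\
\tfrac{d}{dt}\big[2(1-c)\varepsilon ev\big]&\simeq(1-c)\varepsilon(5v^2-e^2-6W)+4\varepsilon\zeta e-10\varepsilon^2ev,\\
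\tfrac{d}{dt}\big[c(\zeta-\varepsilon v)\big]&\simeq-c\varepsilon e^2,\\
\tfrac{d}{dt}\big[-2\zeta^2-\varepsilon^2e^2\big]&=-4\varepsilon\zeta e-2\varepsilon^2ev .
\end{aligned}
$$

In the sum, the terms in $e^2$, $v^2$ and $\zeta e$ cancel. Since $I=W+2\varepsilon ev+O(\varepsilon^2)$, what remains is

$$\dot I\simeq-6(1-c)\varepsilon W-12\varepsilon^2ev\simeq-6(1-c)\varepsilon I .$$

As $J=-2I+O(\varepsilon^2)$ and $\dot J=-2\dot I$, this proves **F3**. ∎

## References

1. J. Alvarez-Ramirez, I. Cervantes, G. Espinosa-Perez, P. Maya and A. Morales, A stable design of PI control for DC-DC converters with an RHS zero, *IEEE Trans. Circuits and Systems I*, vol. 48, pp. 103–106, 2001.
2. V. Araújo and M. J. Pacifico, *Three-Dimensional Flows*, Springer, 2010.
3. P. G. Barrientos, S. Ibáñez and J. A. Rodríguez, Heteroclinic cycles arising in generic unfoldings of nilpotent singularities, *J. Dynamics and Differential Equations*, vol. 23, pp. 999–1028, 2011; arXiv:1507.06249.
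4. R. Camassa, G. Kovačič and S.-K. Tin, A Melnikov method for homoclinic orbits with many pulses, *Arch. Rational Mech. Anal.*, vol. 143, pp. 105–193, 1998.
5. R. Cisneros, L. Fang, W. He and R. Ortega, A new partial state-feedback IDA-PBC for two-dimensional nonlinear systems: Application to power converters with experimental results, arXiv:2510.01425, 2025.
6. D. Dai, Y. Ma and C. K. Tse, Existence of horseshoes and homoclinic connections in DC/DC converters, *Int. J. Bifurcation and Chaos*, vol. 15, pp. 3337–3344, 2005.
7. J. H. B. Deane and D. C. Hamill, Instability, subharmonics, and chaos in power electronic systems, *IEEE Trans. Power Electronics*, vol. 5, pp. 260–268, 1990.
8. L. Fang, R. Ortega and R. Griñó, Voltage control of the Boost converter: PI vs. nonlinear passivity-based control, arXiv:2505.23112, 2025.
9. N. Hemati, Strange attractors in brushless DC motors, *IEEE Trans. Circuits and Systems I*, vol. 41, pp. 40–45, 1994.
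10. S. Ibáñez and J. A. Rodríguez, Shil'nikov configurations in any generic unfolding of the codimension-three nilpotent singularity on $\mathbb R^3$, *J. Differential Equations*, vol. 208, pp. 147–175, 2005.
11. J. Kennedy and J. A. Yorke, Topological horseshoes, *Trans. Amer. Math. Soc.*, vol. 353, pp. 2513–2530, 2001.
12. L. Mora and M. Viana, Abundance of strange attractors, *Acta Mathematica*, vol. 171, pp. 1–71, 1993.
13. D. Papini and F. Zanolin, Fixed points, periodic points, and coin-tossing sequences for mappings defined on two-dimensional cells, *Fixed Point Theory and Applications*, vol. 2004, pp. 113–134, 2004.
14. H. Rodriguez, R. Ortega, G. Escobar and N. Barabanov, A robustly stable output feedback saturated controller for the boost DC-to-DC converter, *Systems and Control Letters*, vol. 40, pp. 1–8, 2000.
15. J. C. Sprott, Simplest dissipative chaotic flow, *Physics Letters A*, vol. 228, pp. 271–274, 1997.
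16. D. Terman, Chaotic spikes arising from a model of bursting in excitable membranes, *SIAM J. Applied Mathematics*, vol. 51, pp. 1418–1450, 1991.
17. C. K. Tse, Y. M. Lai and H. H. C. Iu, Hopf bifurcation and chaos in a free-running current-controlled Ćuk switching regulator, *IEEE Trans. Circuits and Systems I*, vol. 47, pp. 448–457, 2000.
18. W. Tucker, A rigorous ODE solver and Smale's 14th problem, *Foundations of Computational Mathematics*, vol. 2, pp. 53–117, 2002.
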